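# A Short Convergence Proof for Iterative Proximal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative proximal projection (IPP) recovers a sparse signal from underdetermined measurements by combining shrinkage, projection and extrapolation. We give a short, self-contained proof of the theorem of Ghayem et al. that its iterates converge to a critical point, at rates set by the Kurdyka–Łojasiewicz (KL) exponent. The key observation is that a small shift of each iterate along the null space of the measurement matrix makes the cost monotone. As a result, the KL inequality is needed only for the original cost and only at one point. We also prove that the iterates are bounded without assuming coercivity. The argument closes two gaps in the original proof and allows larger extrapolation weights.**

***Index Terms*—Sparse recovery, proximal algorithms, extrapolation, Kurdyka–Łojasiewicz inequality, boundedness of iterates**

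## I. Introduction

A basic task in compressed sensing is to estimate a sparse vector from measurements $\mathbf y$ taken with a matrix $\mathbf A\in\mathbb R^{m\times n}$, $m<n$. One formulation is

$$\min_{\mathbf x}\ J(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\mathcal A_\epsilon\triangleq\{\mathbf x:\|\mathbf y-\mathbf A\mathbf x\|\le\epsilon\},\tag{1}$$

where $J$ is a penalty such as the $\ell_0$ function or the smoothly clipped absolute deviation (SCAD). Ghayem et al. [1] introduced IPP for this problem. Their main theorem states that its inner iterations converge to a critical point of a penalized form of (1), and gives the rate.

The proof in [1] derives a descent inequality and a bound on the iterates, and then refers to [2] for convergence and to [3] for the rates. Both preparatory steps have gaps, described in Subsection II-C. The usual theory of extrapolated methods repairs the first by passing to a function of more variables, but it takes boundedness as an assumption.

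In this paper, we prove the whole theorem directly. The null space of $\mathbf A$ is used twice. A shift along it turns the iterates into a descent sequence for the original cost, and projections onto its subspaces show that the iterates are bounded. Convergence and the rates then come from one nested sequence of balls. The proof quotes only elementary subdifferential calculus.

Section II states the theorem and compares the proof with earlier ones, and Section III concludes. The two appendices contain the complete proof.

We write $\|\cdot\|$ for the Euclidean norm, $x(i)$ for the $i$th entry of $\mathbf x$, and $\Delta\mathbf x_k\triangleq\mathbf x_k-\mathbf x_{k-1}$. The function $\delta_{\mathcal C}$ is $0$ on $\mathcal C$ and $\infty$ elsewhere, and $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$. The null space of $\mathbf A$ is $\mathcal N$, and $\mathbf P$ is the orthogonal projector onto it. Since $m<n$, we have $\mathcal N\neq\{\mathbf 0\}$.

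## II. Convergence of Iterative Proximal Projection

### A. Background on non-smooth analysis

For a proper, lower semicontinuous $g\ge0$, let $\operatorname{prox}_g(\mathbf t)$ be the set of minimizers of $g+\frac12\|\cdot-\mathbf t\|^2$. This set is non-empty. We write $\partial g$ for the limiting subdifferential and call $\mathbf u$ *critical* if $\mathbf 0\in\partial g(\mathbf u)$. We use the following rules [4, Chs. 8 and 10]:

- Minimizers are critical, and adding a $C^1$ function adds its gradient to $\partial g$.
- The subdifferential of $g_1(\mathbf x)+g_2(\mathbf z)$ is $\partial g_1(\mathbf x)\times\partial g_2(\mathbf z)$.
- For a closed convex set $\mathcal C$, $\partial\delta_{\mathcal C}$ is its normal cone.
- If $\mathbf u_j\to\mathbf u$, $g(\mathbf u_j)\to g(\mathbf u)<\infty$ and $\operatorname{dist}(\mathbf 0,\partial g(\mathbf u_j))\to0$, then $\mathbf u$ is critical.

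**Definition 1** [2]**.** *A function $F$ has the KL property at $\mathbf u^*$ if there are a neighborhood $U$ of $\mathbf u^*$, a number $\eta>0$, and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that*

$$\psi'\big(F(\mathbf u)-F(\mathbf u^*)\big)\cdot\operatorname{dist}\big(\mathbf 0,\partial F(\mathbf u)\big)\ge1\tag{2}$$

*whenever $\mathbf u\in U$ and $0<F(\mathbf u)-F(\mathbf u^*)<\eta$.*

### B. The algorithm and the main theorem

Fix $\alpha>0$ and $0<\mu_x,\mu_z<1$, and define

$$F(\mathbf x,\mathbf z)\triangleq\alpha J(\mathbf z)+\delta_{\mathcal A_\epsilon}(\mathbf x)+\tfrac12\|\mathbf x-\mathbf z\|^2.\tag{3}$$

This is $\alpha$ times the cost in [1, Eq. (10)]. The factor does not affect critical points, the KL property or its exponent. From arbitrary $\mathbf x_{-1},\mathbf x_0,\mathbf z_0$, the inner loop of IPP computes, for $k\ge1$,

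$$\begin{cases}
\hat{\mathbf z}_k=(1-\mu_z)\mathbf z_{k-1}+\mu_z(\mathbf x_{k-1}+w\,\Delta\mathbf x_{k-1})\\
\mathbf z_k\in\operatorname{prox}_{\mu_z\alpha J}(\hat{\mathbf z}_k)\\
\mathbf x_k=\mathcal P_{\mathcal A_\epsilon}\big((1-\mu_x)\mathbf x_{k-1}+\mu_x\mathbf z_k\big).
\end{cases}\tag{4}$$

We work under the standing assumptions of [1]:

**(A1)** $\mathcal A_\epsilon\ne\emptyset$, and $J:\mathbb R^n\to[0,\infty]$ is proper and lower semicontinuous.

**(A2)** The proximal mapping shrinks: if $\mathbf z\in\operatorname{prox}_{\mu_z\alpha J}(\mathbf t)$, then $|z(i)|\le|t(i)|$ for all $i$.

**(A3)** $F$ has the KL property at its critical points.

**Theorem 1.** *Assume (A1)–(A3), and put $a\triangleq1/\mu_z-1$ and $b\triangleq1/\mu_x-1$. Let*

$$0\le w<\sqrt{a(1+2b)}.\tag{5}$$

*Then every sequence $\mathbf u_k\triangleq(\mathbf x_k,\mathbf z_k)$ satisfying (4) converges to a critical point $\mathbf u^*$ of $F$. If (2) holds at $\mathbf u^*$ with $\psi(t)=c\,t^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$, the rate is as follows.*

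- *For $\theta=0$, the sequence is eventually constant.*
- *For $0<\theta\le1/2$, we have $\|\mathbf u_k-\mathbf u^*\|\le d\,\tau^k$ with some $d>0$ and $\tau\in[0,1)$.*
- *For $1/2<\theta<1$, we have $\|\mathbf u_k-\mathbf u^*\|\le d\,k^{\frac{\theta-1}{2\theta-1}}$ for $k\geq 1$, with some $d>0$.*

*Proof:* See Appendices A and B.

**Remark 1.** The condition in [1, Theorem 1] is $0\le w<1/\max(\mu_x,\mu_z)-1=\min(a,b)$, which implies (5). Since the starting point is arbitrary, Theorem 1 covers each warm-started inner loop of IPP.

**Remark 2.** Assumption (A2) is the property of $J$ used in [1, Eq. (46)], and the KL property is required in [1, Remark 2]. Subsection II-D verifies both for the penalties discussed there. We use (A2) only to obtain boundedness, but it cannot simply be dropped. For $\mathbf A=[1\ \ 0]$ and $J(\mathbf z)=|z(1)|+e^{-z(2)}$, a critical point would satisfy $\alpha e^{-z(2)}=z(2)-x(2)=0$, so none exists.

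### C. Relation to prior art

*1) The original proof:* The estimate [1, Eq. (38)] contains the previous step $\|\mathbf x_k-\mathbf x_{k-1}\|^2$. In [1, Eq. (42)] this term is treated as the current step $\|\mathbf x_{k+1}-\mathbf x_k\|^2$. Monotonicity of $F(\mathbf u_k)$, which the arguments of [2] and [3] need, is therefore not established for $w>0$.

In addition, [1, Lemma 2] rests on the claim that $\mathcal A_\epsilon$ is bounded, whereas $\mathcal A_\epsilon+\mathcal N=\mathcal A_\epsilon$. Coercivity cannot replace this claim, because the $\ell_0$ and SCAD penalties are bounded functions. We use no lemma from [1].

*2) KL analysis of extrapolated methods:* Adding a squared step length to the cost to obtain a decreasing energy is a standard device [5], [6]. The closest analysis to ours is that of Pock and Sabach [7], which also notes the better constant available for a convex block. The shortest route to Theorem 1 that we know from this literature assumes boundedness and has four stages:

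1. Regard the energy as a new function of two consecutive iterates.
2. Transfer the KL inequality to that function [9, Theorem 3.6], [10].
3. Apply an abstract convergence theorem [2], [6], [8].
4. Derive the rates as in [3].

Here the first two stages are replaced by the intermediate value theorem: the energy *is a value of $F$*, taken at a nearby point (Lemma 1). We have not seen this observation elsewhere. The remaining argument is classical, and we give it in full. It is a compact form of the trapping argument of Attouch, Bolte and Svaiter [11], with the rates read from function values as in [12]. It needs neither the uniformized KL inequality nor the study of the set of cluster points used in [2], [7], [8].

*3) Boundedness without coercivity:* Lemma 2 is related to the perceptron boundedness theorem [13] and to Meshulam's theorem on products of projections [14], [15]. Those results are proved by induction on the dimension or on the number of subspaces. We instead write down a convex function that does not increase. This approach was suggested by the invariant regions used for toric differential inclusions [16]. Constants that grow geometrically with the size of an index set also appear in [17]. The change of variable that absorbs the extrapolation is of a kind familiar from the heavy-ball method [18].

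### D. Admissible penalties

Let $J(\mathbf z)=\sum_i\phi(|z(i)|)$, where $\phi:[0,\infty)\to[0,\infty)$ is non-decreasing and lower semicontinuous. Then (A2) holds. Indeed, if $|z(i)|>|t(i)|$, replacing $z(i)$ by $t(i)$ strictly reduces $\|\mathbf z-\mathbf t\|$ without increasing $J$.

For (A3), a proper lower semicontinuous function definable in an o-minimal structure has the KL property wherever its subdifferential is non-empty [19] (see also [8, Theorem 3]). The real field with the exponential function is such a structure [20]. Hence (A2) and (A3) hold for the $\ell_0$, SCAD, $\ell_q$, capped $\ell_1$ and logarithmic penalties. These two cited results serve only to check a hypothesis, and the proof of Theorem 1 does not use them.

## III. Conclusions and Future Works

We proved convergence of IPP, with all three rates, from two elementary lemmas and the KL inequality at a single point. The admissible range of $w$ also grows. For $\mu_x=\mu_z=0.99$, its upper end moves from about $0.01$ to about $0.10$. The weights $0.85$ and $0.95$ used in the experiments of [1] are outside both ranges at these step sizes, and we leave their analysis open.

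## Appendix A
## Optimality Conditions of the Updates

By (4), $F(\mathbf u_k)$ is finite for $k\ge1$. From now on, let $k\ge2$. Completing squares in (4) gives

$$\mathbf z_k\in\operatorname*{argmin}_{\mathbf z}\ F(\mathbf x_{k-1},\mathbf z)-w\langle\Delta\mathbf x_{k-1},\mathbf z\rangle+\tfrac a2\|\mathbf z-\mathbf z_{k-1}\|^2,\tag{6}$$

$$\mathbf x_k=\operatorname*{argmin}_{\mathbf x}\ F(\mathbf x,\mathbf z_k)+\tfrac b2\|\mathbf x-\mathbf x_{k-1}\|^2.\tag{7}$$

The corresponding optimality conditions are

$$\begin{aligned}
\boldsymbol\xi_k&\triangleq\mathbf x_{k-1}-\mathbf z_k+w\Delta\mathbf x_{k-1}-a\Delta\mathbf z_k\in\partial(\alpha J)(\mathbf z_k),\\
\boldsymbol\nu_k&\triangleq\mathbf z_k-\mathbf x_k-b\Delta\mathbf x_k\in\partial\delta_{\mathcal A_\epsilon}(\mathbf x_k).
\end{aligned}\tag{8}$$

Translation by any $\mathbf h\in\mathcal N$ preserves $\mathcal A_\epsilon$. Therefore $\mathbf P\boldsymbol\nu_k=\mathbf 0$, and $\boldsymbol\nu_k$ is also a normal vector at $\mathbf x_k+\mathbf h$. Adding the gradient of $\frac12\|\mathbf x-\mathbf z\|^2$ to $(\boldsymbol\nu_k,\boldsymbol\xi_k)$, we get

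$$\big(\mathbf h-b\Delta\mathbf x_k,\ \ w\Delta\mathbf x_{k-1}-\Delta\mathbf x_k-a\Delta\mathbf z_k-\mathbf h\big)\in\partial F(\mathbf x_k+\mathbf h,\mathbf z_k).\tag{9}$$

Finally, (A2) implies

$$z_k(i)\,\xi_k(i)\ge0\quad\text{for all }i.\tag{10}$$

To see this, let $\mathbf t$ be $\hat{\mathbf z}_k$ with its $i$th entry set to zero, and take $\mathbf z'\in\operatorname{prox}_{\mu_z\alpha J}(\mathbf t)$. Then $z'(i)=0$ by (A2). Comparing $\mathbf z_k$ and $\mathbf z'$ in their two proximal problems and adding gives $0\le\langle\mathbf z_k-\mathbf z',\hat{\mathbf z}_k-\mathbf t\rangle=z_k(i)\hat z_k(i)$. So, by (A2), $z_k(i)$ lies between $0$ and $\hat z_k(i)$. This proves (10), because $\boldsymbol\xi_k=(\hat{\mathbf z}_k-\mathbf z_k)/\mu_z$.

## Appendix B
## Proof of Theorem 1

By (5), we can fix $\beta$ with $w^2/a<\beta<1+2b$. Define the energy

$$E_k\triangleq F(\mathbf u_k)+\tfrac\beta2\|\Delta\mathbf x_k\|^2\ge0.$$

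**Lemma 1.** *The energy is non-increasing. Moreover, with $s_k\triangleq\sqrt{E_{k-1}-E_k}$, there are a constant $L>0$ and points $\bar{\mathbf u}_k$ such that $F(\bar{\mathbf u}_k)=E_k$ and*

$$\max\Big\{\|\Delta\mathbf u_k\|,\ \|\bar{\mathbf u}_k-\mathbf u_k\|,\ \operatorname{dist}\big(\mathbf 0,\partial F(\bar{\mathbf u}_k)\big)\Big\}\le Ls_k.\tag{11}$$

*Proof:* Compare $\mathbf z_k$ with $\mathbf z_{k-1}$ in (6), and $\mathbf x_k$ with $\mathbf x_{k-1}$ in the $(1+b)$-strongly convex problem (7). This gives

$$\begin{aligned}
F(\mathbf x_{k-1},\mathbf z_k)+\tfrac a2\|\Delta\mathbf z_k\|^2&\le F(\mathbf u_{k-1})+w\langle\Delta\mathbf x_{k-1},\Delta\mathbf z_k\rangle,\\
F(\mathbf u_k)+\tfrac{1+2b}2\|\Delta\mathbf x_k\|^2&\le F(\mathbf x_{k-1},\mathbf z_k).
\end{aligned}$$

Adding the two inequalities, we obtain

$$2(E_{k-1}-E_k)\ge(1+2b-\beta)\|\Delta\mathbf x_k\|^2+a\|\Delta\mathbf z_k\|^2-2w\langle\Delta\mathbf x_{k-1},\Delta\mathbf z_k\rangle+\beta\|\Delta\mathbf x_{k-1}\|^2.$$

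By the choice of $\beta$, the right side is a positive definite quadratic form. Hence $E_k\le E_{k-1}$, and the norms of $\Delta\mathbf x_k$, $\Delta\mathbf z_k$ and $\Delta\mathbf x_{k-1}$ are at most a fixed multiple of $s_k$.

Now take a unit vector $\mathbf e\in\mathcal N$, with its sign chosen so that $\langle\mathbf e,\mathbf x_k-\mathbf z_k\rangle\ge0$. The function

$$t\mapsto F(\mathbf x_k+t\mathbf e,\mathbf z_k)=F(\mathbf u_k)+t\langle\mathbf e,\mathbf x_k-\mathbf z_k\rangle+\tfrac12t^2$$

is at most $E_k$ at $t=0$ and at least $E_k$ at $t=\sqrt\beta\,\|\Delta\mathbf x_k\|$. So it equals $E_k$ at some $t_k$ in between. Put $\bar{\mathbf u}_k\triangleq(\mathbf x_k+t_k\mathbf e,\mathbf z_k)$. Then (11) follows from the bounds above and (9) with $\mathbf h=t_k\mathbf e$. ∎

**Lemma 2.** *The sequence $\{\mathbf u_k\}$ is bounded.*

*Proof:* Since $E_k\le E_1$, both $\mathbf x_k-\mathbf z_k$ and $\Delta\mathbf x_k$ are bounded. So is $\mathbf x_k-\mathbf P\mathbf x_k$, because $\mathbf A\mathbf x_k$ is bounded and $\mathbf A$ is injective on $\mathcal N^\perp$. Let $\kappa\triangleq a+1+b-w$, which is positive since (5) gives $w<(a+1+2b)/2$. Define

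$$\mathbf q_k\triangleq\kappa^{-1}\mathbf P\big(a\mathbf z_k+(1+b)\mathbf x_k-w\mathbf x_{k-1}\big)\in\mathcal N.$$

The three coefficients sum to $\kappa$, so there is an $M$ with $\|\mathbf z_k-\mathbf q_k\|<M$ for all $k$. It remains to bound $\mathbf q_k$. Adding the two lines of (8) and applying $\mathbf P$ gives

$$\mathbf q_{k-1}=\mathbf q_k+\kappa^{-1}\mathbf P\boldsymbol\xi_k.\tag{12}$$

For $S\subseteq\{1,\dots,n\}$, let $\mathcal N_S$ be the subspace of vectors in $\mathcal N$ that vanish outside $S$, and let $\mathbf P_S$ be its orthogonal projector. On $\mathcal N_S$, the linear map $\mathbf v\mapsto\mathbf v-\mathbf P_{S\setminus\{i\}}\mathbf v$ vanishes when $v(i)=0$, so it is $v(i)$ times a fixed vector. Hence there is one constant $H>0$ such that

$$\|\mathbf v-\mathbf P_{S\setminus\{i\}}\mathbf v\|\le H|v(i)|\quad\text{for all }S,\ i\in S,\ \mathbf v\in\mathcal N_S.\tag{13}$$

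Define

$$V(\mathbf q)\triangleq\max_S\big\{\|\mathbf P_S\mathbf q\|^2+\rho_S\big\},\qquad\rho_S\triangleq M^2(1+4H^2)^{n-|S|}.$$

Let $S$ attain this maximum at $\mathbf q_k$, and put $\mathbf v\triangleq\mathbf P_S\mathbf q_k$. Compare $S$ first with the full index set, and then with $S\setminus\{i\}$ for $i\in S$. By Pythagoras' theorem,

$$\|\mathbf q_k-\mathbf v\|^2\le\rho_S,\qquad\|\mathbf v-\mathbf P_{S\setminus\{i\}}\mathbf v\|^2\ge\rho_{S\setminus\{i\}}-\rho_S=4H^2\rho_S.$$

Together with (13), these give, for every $i\in S$,

$$|z_k(i)-v(i)|<M+\sqrt{\rho_S}\le2\sqrt{\rho_S}\le|v(i)|.$$

Thus $v(i)z_k(i)>0$ on $S$, while $\mathbf v$ vanishes outside $S$. By (10), $\langle\mathbf v,\boldsymbol\xi_k\rangle\ge0$. Now (12) yields

$$V(\mathbf q_{k-1})\ge\|\mathbf v+\kappa^{-1}\mathbf P_S\boldsymbol\xi_k\|^2+\rho_S\ge\|\mathbf v\|^2+\rho_S=V(\mathbf q_k).$$

Therefore $\|\mathbf q_k\|^2\le V(\mathbf q_k)\le V(\mathbf q_1)$. ∎

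We now prove the theorem in three steps.

*1) A critical cluster point:* The energy converges, so $s_k\to0$ and $\Delta\mathbf u_k\to\mathbf 0$. By Lemma 2, a subsequence of $\{\mathbf u_k\}$ converges to some $\mathbf u^*=(\mathbf x^*,\mathbf z^*)$, and $\mathbf x^*\in\mathcal A_\epsilon$. Along this subsequence, comparing $\mathbf z_k$ with $\mathbf z^*$ in (6) gives $\limsup J(\mathbf z_k)\le J(\mathbf z^*)$, because the other terms on the two sides have equal limits. By lower semicontinuity, $F(\mathbf u_k)\to F(\mathbf u^*)$ along the subsequence. Since the energy is monotone, the whole sequence

$$r_k\triangleq E_k-F(\mathbf u^*)=F(\bar{\mathbf u}_k)-F(\mathbf u^*)$$

decreases to $0$. By (11) and the last rule of Subsection II-A, applied to the points $\bar{\mathbf u}_k$ of the subsequence, $\mathbf u^*$ is critical.

*2) Convergence:* Take $U$, $\eta$ and $\psi$ from Definition 1 at $\mathbf u^*$, and consider only $k$ so large that $r_k<\eta$. Let $B_k$ be the closed ball with center $\mathbf u_k$ and radius

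$$R_k\triangleq Ls_k+L^2\psi(r_k).$$

We claim that $B_k\subseteq U$ implies $B_{k+1}\subseteq B_k$. If $r_k=0$, then $r_{k+1}=s_{k+1}=0$ and $B_{k+1}=\{\mathbf u_k\}$. If $r_k>0$, apply (2) at $\bar{\mathbf u}_k\in B_k$ and use (11) to get

$$Ls_k\,\psi'(r_k)\ge1.\tag{14}$$

Since $\psi$ is concave and $r_k-r_{k+1}=s_{k+1}^2$, it follows that

$$L\big(\psi(r_k)-\psi(r_{k+1})\big)\ge L\psi'(r_k)\,s_{k+1}^2\ge\frac{s_{k+1}^2}{s_k}\ge2s_{k+1}-s_k.$$

Hence $R_k-R_{k+1}\ge Ls_{k+1}\ge\|\Delta\mathbf u_{k+1}\|$, which proves the claim.

As $R_k\to0$ and $\mathbf u^*$ is a cluster point, some $B_K$ lies in $U$. By the claim, the balls are nested from $K$ on. Each contains all later iterates, and hence contains $\mathbf u^*$. Therefore, for $k\ge K$,

$$\|\mathbf u_k-\mathbf u^*\|\le R_k\le L\sqrt{r_{k-1}}+L^2\psi(r_k)\longrightarrow0.\tag{15}$$

*3) Rates:* Let $\psi(t)=c\,t^{1-\theta}$. If some $r_k$ is zero, the sequence is eventually constant by (11), and all three statements hold. Otherwise, with $\lambda\triangleq(Lc(1-\theta))^{-2}$, inequality (14) reads

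$$r_{k-1}-r_k\ge\lambda r_k^{2\theta}\qquad(k\ge K).\tag{16}$$

- If $\theta=0$, (16) contradicts $r_k\to0$. So the sequence is eventually constant.
- If $0<\theta\le1/2$, (16) gives $r_k\le r_{k-1}/(1+\lambda)$ once $r_k\le1$. By (15), the error decays geometrically.
- If $1/2<\theta<1$, put $p\triangleq2\theta-1$. Then $r_{k-1}\ge r_k(1+\lambda r_k^p)$, so
$$r_k^{-p}-r_{k-1}^{-p}\ge\frac{1-(1+\lambda r_k^p)^{-p}}{r_k^p}\longrightarrow\lambda p>0.$$
Summing gives $r_k=O(k^{-1/p})$. Since $1-\theta<1/2$, (15) gives $\|\mathbf u_k-\mathbf u^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.

Enlarging $d$ covers the finitely many initial indices. ∎
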